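# Understanding In-Context Kernel Regression from a Capacity Perspective: A Sharp Law for Hidden Markov Models on Many-Topic Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often modeled as Bayesian inference under a hidden Markov model (HMM) of the pre-training corpus, and its predictions have been found to resemble kernel regression. This leaves open whether kernel regression has any advantage over retrieving a pre-training task, and why the order of i.i.d. demonstrations should matter. We answer both questions for tasks made of $N$ independent, equally frequent topics, under the log-loss on the inputs and labels of long prompts. For $\log N\ll M\ll N$, we prove that the largest per-example loss reduction achievable by any HMM with $e^M$ states is
$$(1+o(1))\sqrt{\frac{2JM}{N\log(N/M)}},$$
where $J$ is an explicit functional of the pairwise kernel of the task prior. The optimum is approached by a copying process with no latent task. Its Bayesian predictor is a kernel regression whose limiting weights are explicit and decay with distance. In contrast, mixtures of $e^M$ tasks and recurrent predictors with $e^M$ states gain at most $M/N$. Finally, one label-blind reordering of the prompt reduces the gain of every HMM of this size to a vanishing fraction of the optimum. In this setting, every near-optimal model is therefore sensitive to order.

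## 1 Introduction

A large language model can improve its predictions by reading demonstrations of a task, with no change to its parameters. Xie et al. (2022) explain this ability by modeling the corpus as an HMM and the language model as its Bayesian predictor. In their account, the demonstrations identify a task that was already present in the corpus. Han et al. (2025) argue that this predictor is approximately a kernel regression,
$$\hat y=\frac{\sum_i y_iK(x,x_i)}{\sum_iK(x,x_i)},\tag{1}$$
and they find attention heads that behave accordingly.

In this picture, kernel regression is only a shortcut for task retrieval. Yet (1) also works on tasks absent from the corpus, an ability usually described as non-Bayesian (Raventós et al., 2023). Moreover, both (1) and task retrieval ignore the order of the demonstrations, whereas language models do not (Lu et al., 2022). Han et al. single out order sensitivity as a phenomenon their theory leaves unexplained.

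We therefore ask: *among all pre-training distributions with a given number of hidden states, which give the most in-context learning, and what algorithm does Bayesian inference then perform?*

We study tasks with $N$ independent, equally frequent topics, and HMMs with at most $e^M$ states, where $\log N\ll M\ll N$. The states are then too few to list the tasks. We measure ICL by the *gain*, the reduction in log-loss per example on long prompts, counting inputs and labels. Section 4 gives four results in this setting.

1. The optimal gain has order $\sqrt{M/(N\log(N/M))}$, and we determine its leading constant.
2. A copying process approaches this optimum, and its exact Bayesian predictor is a kernel regression. The limiting kernel is determined by the task prior and the distance to the query.
3. Task retrieval gains at most $M/N$, which is quadratically smaller up to a logarithm.
4. Every HMM that attains a constant fraction of the optimum loses almost all of that gain when the same demonstrations are suitably reordered.

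The main technical step is the upper bound in the first result. It holds for all HMMs of the given size, with no mixing, positivity or distinguishability condition.

## 2 Related Work

### 2.1 In-Context Learning

Bayesian accounts of ICL usually fix a pre-training distribution and study its predictor (Xie et al., 2022; Han et al., 2025; Riechers et al., 2025). Cagnetta and Christensen (2026) compare a predictor specialized to the pre-training topics with one that applies to unseen topics. Chan et al. (2022) find experimentally that bursty data with many rare classes promote ICL. We optimize over the pre-training distribution, so the mechanism is an outcome of the analysis.

Wu et al. (2026) derive order effects from causal masking. Our order theorem assumes only a bound on the number of hidden states.

### 2.2 Attention and Kernel Regression

Copying from the context appears in cache language models (Kuhn and De Mori, 1990) and induction heads (Olsson et al., 2022; D'Angelo et al., 2026). Ching et al. (2026) show that Transformers can implement minimax-optimal local regression. Our construction is a cache model, implemented with reservoir sampling (Vitter, 1985). Our contribution is its optimality among all HMMs of its size, together with the form of its kernel.

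### 2.3 Prediction and Generation with Bounded Memory

Sharan et al. (2018) and Han, Jiang and Wu (2024) use the fact that $e^M$ states carry at most $M$ nats from past to future. In our setting, that idea bounds the gain by $O(\sqrt{M/N})$, which is too large by an unbounded factor. It is also known that generating a process can take less memory than predicting it (Ruebeck et al., 2017), and that recall requires large recurrent states (Arora et al., 2024). Theorem 3 is a standard bound of the latter kind.

Our upper bound uses a sequential version of the relaxed common information of Wyner (1975), whose tensorization for pairs is proved by Sula and Gastpar (2019). It also borrows the direct-sum and cut-and-paste arguments used for set disjointness (Bar-Yossef et al., 2004; Braun and Pokutta, 2013). We prove the versions we need. To our knowledge, the optimal gain had not been determined before, even up to a constant factor.

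## 3 Formulation

### 3.1 Preliminaries: Hidden Markov Models

An HMM has a finite state set $\mathcal S$, an initial distribution $\pi$, and a nonnegative matrix $T_z$ for each example $z$, with $\sum_zT_z$ row-stochastic. It defines the pre-training distribution
$$Q(z_{1:n})=\pi^\top T_{z_1}\cdots T_{z_n}\mathbf 1$$
and the Bayesian predictor $Q(z_t\mid z_{<t})$. Let $\mathcal H_M$ be the class of HMMs with $|\mathcal S|\le e^M$. All logarithms are natural.

Our upper bounds also cover HMMs that spell each example as a token string ending in a delimiter. Multiplying the token matrices gives matrices $T_z$ with a substochastic sum, and adding the missing mass only increases $Q$.

### 3.2 In-Context Learning

An example $z=(j,a)$ consists of a *topic* $j\in[N]$ and a *mark* $a$ in a finite set $\mathcal A$. The mark $a=(v,y)$ records an input variant $v$ and a label $y$, so the input is $x=(j,v)$.

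A task $\theta=(p_1,\dots,p_N)$ gives a distribution on $\mathcal A$ for each topic. A prompt is generated by drawing $\theta$ and then drawing examples i.i.d. from $P_\theta(j,a)=p_j(a)/N$.

Let $u$ be the marginal law of one example, and let $U(z_{1:n})=\prod_tu(z_t)$. Thus $u$ is the best prediction that uses no context. The *gain* of a sequential predictor $Q$ is
$$G(Q)=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\log\frac{Q(z_t\mid z_{<t})}{u(z_t)}.\tag{2}$$

Maximizing $G$ over $\mathcal H_M$ has two interpretations. It finds the corpus of bounded complexity that induces the most ICL on these tasks. It also finds the bounded-state model with the smallest pre-training loss when the documents are themselves such prompts.

If the input distribution does not depend on the task, the inputs contribute at most zero to (2). The gain on the labels is then at least $G(Q)$.

### 3.3 Assumptions

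**Assumption 1 (Independent Topics).** The $p_j$ are i.i.d. from a fixed prior $\Pi$ that is not a point mass. Its mean $\bar p$ is positive on $\mathcal A$.

**Remark:** We have $u(j,a)=\bar p(a)/N$. Within a topic, the prior may relate input variants and labels in any way. Its pairwise structure is described by
$$\mu(a,b)=\bar p(a)\bar p(b),\qquad \kappa(a,b)=\frac{\mathbb E_{p\sim\Pi}[p(a)p(b)]}{\mu(a,b)}.$$
Here $\log\kappa$ is the pointwise mutual information of two marks from one topic. Define
$$J=\sum_{a,b:\ \kappa(a,b)>1}\mu(a,b)\int_1^{\kappa(a,b)}\log^2\rho\,d\rho.\tag{3}$$
Some $p(a)$ has positive variance, so $\kappa(a,a)>1$ and $J>0$.

**Assumption 2 (Limited Capacity).** As $N\to\infty$, we have $M/\log N\to\infty$ and $M/N\to0$.

**Remark:** A state can hold many examples, but only a vanishing fraction of a task. We write
$$\ell=\log\frac NM,\qquad k=\frac M\ell,\qquad L=\sqrt{\frac{2kN}{J}}.\tag{4}$$
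Roughly, a state can hold $k$ examples, and $L$ will be the scale of the useful context. We have $\ell\to\infty$ and $1\ll k\ll L\ll N$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$.

## 4 Theoretical Analysis

### 4.1 Explaining Kernel Regression as Optimal Inference

Assumptions 1 and 2 hold throughout. The proofs are in Appendix A.

**Theorem 1 (Optimal gain).**
$$\sup_{Q\in\mathcal H_M}G(Q)=(1+o(1))\,G^\star,\qquad G^\star=\sqrt{\frac{2JM}{N\log(N/M)}}=\frac{JL}{N}.$$

We now describe a corpus $Q_\delta$ that approaches this value. Fix a small $\delta>0$, and divide time into blocks of length $h=\lfloor(1-\sqrt\delta)\delta L\rfloor$. A *type* is a triple $\tau=(g,a,b)$ with an integer gap $g\ge1$ such that
$$\lambda_\tau:=\kappa(a,b)-e^{\delta g}>0.$$
There are finitely many types. Let $g_{\max}$ be their largest gap, and set
$$c_\tau=\mu(a,b)h^2/N,\qquad m_\tau=\lfloor\lambda_\tau c_\tau\rfloor.$$

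The first $g_{\max}$ blocks are i.i.d. from $u$. Each later block begins with a hidden fair coin.

- On tails, the block is i.i.d. from $u$.
- On heads, $m_\tau$ *copies* of each type are placed at distinct, uniformly random positions. The other positions are i.i.d. from $u$.

A copy of type $(g,a,b)$ independently selects a uniformly random example with mark $a$ from $g$ blocks earlier. If that example has topic $j$, the copy emits $(j,b)$. If no such example exists, it emits a draw from $u$.

**Theorem 2 (Kernel regression approaches the optimum).** Fix a sufficiently small $\delta>0$.

**(a)** For all large $N$, we have $Q_\delta\in\mathcal H_M$ and $G(Q_\delta)\ge(1-O(\sqrt\delta))G^\star$.

**(b)** Write $z_r=(j_r,a_r)$, and let $g_r$ be the gap between the blocks containing $r$ and $t$. There are context-dependent weights $w_t(g,a,b)\ge0$, zero unless $(g,a,b)$ is a type, such that
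$$Q_\delta\big((j,b)\mid z_{<t}\big)\ \propto\ u(j,b)\Big[1+\sum_{r<t}\mathbf 1\{j_r=j\}\,w_t(g_r,a_r,b)\Big].\tag{5}$$

**(c)** Let $\xi$ be the fraction of the current block already observed. For each type, $w_t(g,a,b)-w\to0$ in probability over the prompt, where $w$ is the positive solution of
$$(1-\xi)\,w+\xi\,\frac{\kappa(a,b)\,w}{1+w}=\kappa(a,b)-e^{\delta g}.\tag{6}$$
For fixed $\epsilon>0$, the convergence is uniform over times after the first $g_{\max}$ blocks with $\xi\in[\epsilon,1-\epsilon]$. Moreover,
$$\kappa(a,b)e^{-\delta g}-1\ \le\ w\ \le\ \kappa(a,b)-e^{\delta g}.\tag{7}$$

Conditioning (5) on the query input gives a normalized vote over the demonstrations, plus a prior term. The next theorem gives the comparison with retrieval.

**Theorem 3 (Retrieval and recurrence).** We have $G(Q)\le M/N$ in each of the following cases.

**(a)** $Q$ is a mixture of at most $e^M$ i.i.d. distributions.

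**(b)** The prediction at time $t$ depends on the past only through a possibly randomized memory state with at most $e^M$ values.

Finally, the optimal gain cannot be obtained without order sensitivity. For a reordering rule $\sigma$, let $G^\sigma$ denote (2) evaluated after $\sigma$ reorders each length-$n$ prompt.

**Theorem 4 (Order sensitivity).** There is a randomized reordering rule $\sigma$, which reads only the topics of the demonstrations, such that
$$\sup_{Q\in\mathcal H_M}G^\sigma(Q)=o(G^\star).$$

### 4.2 Insights Provided by the Theorems

**Why Kernel Regression Beats Retrieval.** A predictor must decide what to remember before it sees the query. A generator only needs to store the examples it will reuse. Topics repeat within distance $L$ at a rate of about $L/N$, so about $L^2/N$ such pairs span any given time. Each costs about $\ell$ nats, which explains the scale in (4). The Bayesian observer does not know which examples were stored, so its posterior spreads over all $\Theta(L)$ candidates. That spread is the kernel in (5).

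**Which Kernel Appears.** To leading order, the optimum depends on the prior only through $\bar p$ and the entries $\kappa(a,b)>1$. Negative associations and higher-order structure add nothing. By (7), a demonstration stays useful for about $L\log\kappa(a,b)$ steps, so more informative demonstrations act over longer distances.

**Unseen Tasks and Burstiness.** The corpus $Q_\delta$ has no task variable. It only makes recent topics recur, in line with the findings of Chan et al. (2022). Exact Bayesian inference under it still learns about a freshly drawn task. Learning unseen tasks is thus compatible with being Bayesian for the corpus.

**Memory for Inference.** By Theorem 3(b), a recurrent predictor needs $\Omega(L)$ nats of state to reach a constant fraction of $G^\star$. Since $L/M\to\infty$, predicting from a near-optimal corpus takes far more memory than generating it. Attention over the last $O(L)$ examples has access to this information.

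**Sensitivity to Order.** Our prompts are exchangeable, so their order carries no information about the task. Nevertheless, Theorem 4 applies to every near-optimal HMM. Order sensitivity here follows from loss minimization under a capacity limit, even when inference is exact.

## 5 Case Study: Random Binary Labels

Let $\mathcal A=\{0,1\}$, and let $\Pi$ be uniform on the two point masses. A task is then a uniformly random Boolean function on $N$ inputs. We have $\kappa(y,y')=2\cdot\mathbf 1\{y=y'\}$ and $J=(1-\log2)^2$, so
$$G^\star=(1-\log 2)\sqrt{\frac{2M}{N\log(N/M)}}.$$
With $\mathbf e(y)$ the one-hot vector of $y$, the label prediction from (5) is
$$\hat{\mathbf y}=\frac{\mathbf 1+\sum_{r<t}K_r\,\mathbf e(y_r)}{2+\sum_{r<t}K_r},\qquad K_r=\mathbf 1\{x_r=x\}\,w_t(g_r,y_r,y_r).$$
This is (1) with one pseudo-count per label.

For $M=\log^2N$, an HMM with $N^{\log N}$ states gains $\Theta(\sqrt{\log N/N})$. By Theorem 3, a mixture needs $\exp(\Omega(\sqrt{N\log N}))$ tasks to match it.

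## 6 Conclusions and Future Work

For tasks with many independent topics, we determined the optimal in-context gain of a bounded-state Bayesian model, including its leading constant. Kernel regression approaches this optimum, task retrieval falls far short of it, and every near-optimal model depends on order. A natural next step is to allow Zipf-distributed topic frequencies, where one may expect frequent topics to be stored and rare ones to be copied.

## 7 Limitations

The results take the long-prompt limit first and then let $N$ grow. The loss includes the inputs, as in pre-training, and our upper bounds do not apply to a loss on labels alone. Capacity means the number of hidden states, and we make no claim about Transformer parameter counts or training dynamics. Theorem 2 shows that kernel regression approaches the optimum, but not that every near-optimal predictor has the form (5). We report no experiments.

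## Appendix A: Proofs

Sections A.1–A.4 prove Theorem 4 and the upper bound in Theorem 1. Section A.5 proves Theorem 2, which gives the lower bound in Theorem 1 as $\delta\to0$. Section A.6 proves Theorem 3.

Let $\phi(\rho)=\rho\log\rho-\rho+1$ and $\Phi(r,q)=q\,\phi(r/q)$, with $\Phi(0,0)=0$ and $\Phi(r,0)=\infty$ for $r>0$. A KL divergence is the sum of $\Phi$ over outcomes. The function $\Phi$ is nonnegative, and it is subadditive by the log-sum inequality. We also use the standard bounds
$$\Phi(r,q)\ge(\sqrt r-\sqrt q)^2,\qquad \Phi(r,q)\ge\lambda r-qe^\lambda\quad(\lambda\in\mathbb R).\tag{8}$$

### A.1 A Functional That Splits over Topics

Let $X=(X_1,\dots,X_B)$ be discrete with finite entropy, and let $S=(S_0,\dots,S_B)$ take finitely many values. Define
$$\mathcal D(X,S)=I(X;S_0)+\sum_{i=1}^BI(X;X_i,S_i\mid S_{i-1})-H(X).$$
A law has *Markov form* if it factors as $Q(s_0)\prod_iQ_i(x_i,s_i\mid s_{i-1})$.

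**Lemma 1.** Let $(X,S)$ have law $R$.

**(a)** Every $Q$ of Markov form satisfies $\mathrm{KL}(R\|Q)\ge\mathcal D(X,S)$.

**(b)** There are a law $R'$ with the same $(X,S_c)$ marginals as $R$, and a law $Q$ of Markov form, such that $\mathrm{KL}(R'\|Q)=\mathcal D(X,S)$.

**(c)** Suppose $X_i=(X_i^1,\dots,X_i^N)$, and write $X^j=(X_1^j,\dots,X_B^j)$. Then
$$\mathcal D(X,S)\ge\sum_j\mathcal D(X^j,S\mid X^{<j}),$$
where every term of the $j$th summand is conditioned on $X^{<j}$.

*Proof.* We have $\mathrm{KL}(R\|Q)=-H(X)-H(S\mid X)-\mathbb E\log Q$, and
$$H(S\mid X)\le H(S_0\mid X)+\sum_iH(S_i\mid S_{i-1},X),$$
$$-\mathbb E\log Q\ge H(S_0)+\sum_iH(X_i,S_i\mid S_{i-1}).$$
Since $X_i$ is a function of $X$, these give (a).

For (b), take
$$R'(x,s)=R(x)R(s_0\mid x)\prod_iR(s_i\mid s_{i-1},x),\qquad Q(x,s)=R(s_0)\prod_iR(x_i,s_i\mid s_{i-1}).$$
By induction, $R'$ preserves every $(X,S_{i-1},S_i)$ marginal. Both inequalities above are then equalities.

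For (c), expand every term by the chain rule over $j$, and use
$$I(X^j;X_i,S_i\mid S_{i-1},X^{<j})\ge I(X^j;X_i^j,S_i\mid S_{i-1},X^{<j}).\qquad\square$$

### A.2 The Cost of Modeling One Topic

Set
$$B=\lceil\ell^3\rceil,\qquad \eta=\frac{L}{\ell N}=\sqrt{2/J}\;\ell^{-3/2}e^{-\ell/2}.$$
The notation $\tilde O$ hides fixed powers of $\ell$. Thus $\tilde O(\eta^c)=o(1)$ for every $c>0$.

We use two random *windows*, each made of $B$ blocks and having expected length $B\eta N$.

- In an **ordinary window**, the block lengths are independent $\mathrm{Poisson}(\eta N)$ variables, and the examples are i.i.d. from $P_\theta$. Put $\chi=\kappa$.
- In a **repeat-free window**, each topic independently appears once with probability $B\eta$ and is otherwise absent. If topic $j$ appears, its block is uniform and its mark is drawn from $p_j$. Each block is ordered uniformly at random. Put $\chi\equiv0$.

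Let $Z=(Z_1,\dots,Z_B)$ record the multiset of examples in each block, and let $Z^j$ be its restriction to topic $j$. In both windows, the $Z^j$ are i.i.d. after averaging over $\theta$. For ordinary windows this follows from Poisson splitting. Call their common law $P_1$.

Write $\varnothing$ for the empty pattern and $e=(i,a)$ for a single mark $a$ in block $i$. Write $ee'$ for the pattern consisting of $e=(i,a)$ and $e'=(i',b)$, where $i<i'$. In both windows,
$$P_1(\varnothing)=1-\tilde O(\eta),\qquad P_1(e)=(1+\tilde O(\eta))\,\eta\bar p(a),\qquad P_1(ee')=\chi(a,b)\,\beta,\tag{9}$$
where
$$\beta:=\frac{P_1(e)P_1(e')}{P_1(\varnothing)}=(1+\tilde O(\eta))\,\eta^2\mu(a,b).$$
Finally, define
$$\psi(\chi,t)=\min_{0\le\rho\le\chi}\big[\phi(\rho)+t(\chi-\rho)\big].$$

The next lemma says that the dependence in a pair either remains unmodeled, or costs about $\ell$ nats at every cut between its two members.

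**Lemma 2.** Fix $\epsilon\in(0,1/2)$. Let $\ell'=(1-\epsilon)\ell$ and $\alpha\in\{\ell^{-1},\ell^{-2}\}$. If $X\sim P_1$, then, uniformly over all finite-valued $S$ jointly distributed with $X$,
$$\mathcal D(X,S)+\frac{\alpha}{\ell'}\sum_{c=1}^{B-1}I(X;S_c)\ \ge\ \eta^2\Big[\sum_{i<i'}\sum_{a,b}\mu(a,b)\,\psi\big(\chi(a,b),\alpha(i'-i)\big)-o(1)\Big].$$

*Proof.* The right side is $O(B^2\eta^2)$, and all terms on the left are nonnegative. We may therefore assume that $\mathcal D(X,S)$ and every $I(X;S_c)$ are $\tilde O(\eta^2)$.

Take $R'$ and $Q$ from Lemma 1(b), and rename $R'$ as $R$. Let $\nu_c$ be the law of $S_c$ under $R$. Then $\mathcal D=\sum_x\Delta(x)$ and $I(X;S_c)=\sum_xI_c(x)$, with nonnegative summands
$$\Delta(x)=\sum_{s_0,\dots,s_B}\Phi\big(R(x,s_{0:B}),Q(x,s_{0:B})\big),$$
$$I_c(x)=\sum_s\Phi\big(R(x,S_c=s),P_1(x)\nu_c(s)\big).$$
Fix a pair $ee'$ and a cut $c$ with $i\le c<i'$. Write $\nu=\nu_c$ and $\chi=\chi(a,b)$.

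*Step 1: Empty and singleton patterns barely affect the state.* For $x\in\{\varnothing,e,e'\}$, let $f_x(s)=Q(x,S_c=s)/P_1(x)$. By subadditivity, (8), and the triangle inequality through $R(S_c=\cdot\mid x)$,
$$P_1(x)\,\|\sqrt{f_x}-\sqrt\nu\|_2^2\le2\Delta(x)+2I_c(x).$$
With (9), this gives
$$\|\sqrt{f_\varnothing}-\sqrt\nu\|_2^2=\tilde O(\eta^2),\qquad \|\sqrt{f_e}-\sqrt\nu\|_2^2+\|\sqrt{f_{e'}}-\sqrt\nu\|_2^2=\tilde O(\eta).\tag{10}$$
Put $\Lambda=\eta^{-1+\epsilon}$, and define the exceptional states
$$E=\{s:\ f_\varnothing(s)\le\nu(s)/2\ \text{ or }\ \min(f_e(s),f_{e'}(s))\ge\Lambda\nu(s)\}.$$
By (10),
$$\nu(E)=\tilde O(\eta^2+\eta/\Lambda)=\tilde O(\eta^{2-\epsilon}).\tag{11}$$

*Step 2: The other states cannot correlate the pair.* Under $Q$, the two sides of the cut are independent given $S_c$. For $s\notin E$ we have $f_\varnothing(s)>0$, and hence
$$Q(ee',S_c=s)=\beta\,\frac{f_e(s)f_{e'}(s)}{f_\varnothing(s)}.$$
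Let $A=f_e/f_\varnothing$ and $A'=f_{e'}/f_\varnothing$. Outside $E$ we have $\min(A,A')\le2\Lambda$, which implies
$$|A-1|\,|A'-1|\le 6\Lambda\big[(\sqrt A-1)^2+(\sqrt{A'}-1)^2\big].\tag{12}$$
To check this, suppose $A'\le A$. If $A\le4$, the left side is at most $9|\sqrt A-1||\sqrt{A'}-1|$. If $A>4$, then $|A-1|\le3(\sqrt A-1)^2$ and $|A'-1|\le2\Lambda$.

Now expand $AA'=A+A'-1+(A-1)(A'-1)$, and apply (10) and (12):
$$\frac{Q(ee',S_c\notin E)}{\beta}=f_e(E^c)+f_{e'}(E^c)-f_\varnothing(E^c)+\tilde O(\Lambda\eta).$$
By (10), (11) and Cauchy–Schwarz, each $f_x(E^c)$ equals $1+\tilde O(\sqrt\eta)$. Therefore
$$Q(ee',S_c\notin E)=\beta\,(1+\tilde O(\eta^\epsilon)).\tag{13}$$

*Step 3: Each part of the pair has a cost.* Let $\rho=R(ee',S_c\notin E)/\beta$, which lies in $[0,\chi]$. Subadditivity and (13) give
$$\Delta(ee')\ge\beta\big[\phi(\rho)-\tilde O(\eta^\epsilon)\big].$$
The remaining mass $\beta(\chi-\rho)$ lies in $E$. By (8),
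$$I_c(ee')\ge\Phi\big(\beta(\chi-\rho),\beta\chi\nu(E)\big)\ge\beta\big[\ell'(\chi-\rho)-\chi\nu(E)e^{\ell'}\big].$$
Since $e^{\ell'}=\tilde O(\eta^{-2+2\epsilon})$, (11) gives $\nu(E)e^{\ell'}=\tilde O(\eta^\epsilon)$. With $g=i'-i$, we conclude that
$$\Delta(ee')+\frac{\alpha g}{\ell'}I_c(ee')\ge\beta\big[\psi(\chi,\alpha g)-\tilde O(\eta^\epsilon)\big].$$
Average this inequality over the $g$ cuts between $i$ and $i'$, and then sum over the $O(B^2)$ pairs. The total error is $\tilde O(\eta^{2+\epsilon})=o(\eta^2)$. $\square$

### A.3 The Gain on One Window

Let $J_\chi=J$ for ordinary windows and $J_\chi=0$ for repeat-free windows. Put $M'=\log(e^M+1)$.

**Lemma 3.** Uniformly over HMMs $Q$ with full support and at most $e^{M'}$ states, a window $W$ satisfies
$$\frac1{B\eta N}\,\mathbb E\log\frac{Q(W)}{U(W)}\le(J_\chi+o(1))\frac LN.$$

*Proof.* Give both $Q$ and $U$ independent $\mathrm{Poisson}(\eta N)$ block lengths. This does not change their likelihood ratio. Let $P_Z$ and $Q_Z$ be the laws of $Z$ under the window distribution and under $Q$. Let $U_1$ be the law of $Z^j$ under $U$.

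Given $Z$, the order within each block is uniform under both the window distribution and $U$. Write the expectation as a difference of KL divergences, and apply data processing to the second:
$$\mathbb E\log\frac{Q(W)}{U(W)}\le N\,\mathrm{KL}(P_1\|U_1)-\mathrm{KL}(P_Z\|Q_Z).\tag{14}$$

For the first term, sum $U_1\,\phi(P_1/U_1)$ according to the number of marks.

- In an ordinary window, $P_1/U_1$ equals $1$ for at most one mark and $\kappa$ for two marks. For $r$ marks it is at most $(\min\bar p)^{-r}$.
- In a repeat-free window, it equals $1+O(B^2\eta^2)$ for no marks, $1+O(B\eta)$ for one mark, and $0$ otherwise.

Pairs within one block contribute $O(B\eta^2)$. Patterns of size other than two contribute $O(B^3\eta^3)$. Thus
$$\mathrm{KL}(P_1\|U_1)\le\eta^2\Big[\sum_{i<i'}\sum_{a,b}\mu(a,b)\,\phi(\chi(a,b))+O(B)\Big].\tag{15}$$

For the second term, draw $Z\sim P_Z$. Then draw the hidden states $S_0,\dots,S_B$ at the block boundaries from their posterior under $Q$. The law of $(Z,S)$ under $Q$ has Markov form, so Lemma 1(a) and (c) give
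$$\mathrm{KL}(P_Z\|Q_Z)\ge\sum_j\mathcal D(Z^j,S\mid Z^{<j}).$$
Given $Z^{<j}$, the law of $Z^j$ is still $P_1$, so Lemma 2 applies to each summand. Moreover, for every cut,
$$\sum_jI(Z^j;S_c\mid Z^{<j})=I(Z;S_c)\le M'.$$
Combining these facts with (14) and (15),
$$\mathbb E\log\frac{Q(W)}{U(W)}\le NB\eta^2\Big[\sum_{g\ge1}\sum_{a,b}\mu\,\big(\phi(\chi)-\psi(\chi,\alpha g)\big)+O(1)\Big]+\frac{\alpha BM'}{\ell'}.$$

Since $\phi'=\log$, we have
$$\phi(\chi)-\psi(\chi,t)=\int_0^\chi(\log\rho-t)_+\,d\rho.$$
This is nonnegative and nonincreasing in $t$. Comparison with an integral therefore bounds the double sum by $J_\chi/(2\alpha)$.

Divide by $B\eta N$, and use $\eta=L/(\ell N)$ and $M=\ell JL^2/(2N)$. The bound becomes
$$\frac LN\Big[\frac{J_\chi}{2\alpha\ell}+\frac{\alpha\ell J}{2(1-\epsilon)}+o(1)\Big].$$
For ordinary windows, take $\alpha=\ell^{-1}$ and let $\epsilon\to0$ after $N\to\infty$. For repeat-free windows, take $\alpha=\ell^{-2}$. $\square$

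### A.4 Proofs of Theorem 4 and the Upper Bound in Theorem 1

Let $Q\in\mathcal H_M$. Form $\bar Q$ by adding an absorbing state that emits from $u$, and starting from the uniform distribution on all states. For any strings $V$ and $W$,
$$Q(VW)\le e^{M'}Q(V)\bar Q(W),\qquad Y(W):=M'+\log\frac{\bar Q(W)}{U(W)}\ge0.$$
Hence, if a prompt consists of windows $W_1,\dots,W_R$ followed by $n'$ other examples,
$$\log\frac QU\le\sum_{r=1}^RY(W_r)+n'\log\frac1{\min u}.\tag{16}$$

Fix $N$ and let $R=\lfloor(n-n^{2/3})/(B\eta N)\rfloor$. Regard the prompt as the start of an infinite sequence of demonstrations, and form $R$ windows as follows.

- For Theorem 1, cut consecutive ordinary windows from the sequence, using independent Poisson lengths.
- For Theorem 4, independently draw the topic lists of $R$ repeat-free windows. Fill each entry with the earliest unused demonstration of its topic.

In both cases, each $W_r$ has the corresponding window distribution. All relevant counts have standard deviation $O(\sqrt n)$. So, with probability tending to one as $n\to\infty$, the windows use only the first $n$ demonstrations and leave at most $2n^{2/3}$ of them unused.

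On this event, the rule $\sigma$ lists the repeat-free windows and then the unused demonstrations. Otherwise it leaves the prompt unchanged. The rule reads only topics.

Apply (16) on this event, and use $\log(Q/U)\le n\log(1/\min u)$ on its complement. Since $Y\ge0$, the gain in either case is at most
$$\frac{\mathbb E\,Y(W_1)}{B\eta N}\le\frac{M'}{B\eta N}+(J_\chi+o(1))\frac LN,$$
by Lemma 3. The first term is $O(L/(N\ell))$. Uniformly over $\mathcal H_M$, we obtain $G(Q)\le(1+o(1))G^\star$ and $G^\sigma(Q)\le o(G^\star)$. $\square$

### A.5 Proof of Theorem 2

Here $\delta$ is fixed. Constants may depend on $\delta$, except those in $O(\delta)$ and $O(\sqrt\delta)$. We have $c_\tau=\Theta(k)$ and $m:=\sum_\tau m_\tau=\Theta(k)=o(h)$.

**Number of states.** We select the source of each copy while its source block is being generated. For each type $\tau=(g,a,b)$, keep $g+1$ groups of at most $m_\tau$ slots. The groups correspond to the current block and the next $g$ blocks. Each slot holds a topic or a blank.

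The newest group starts blank. When the $r$th example with mark $a$ in the current block is emitted, each slot in this group independently takes that example's topic with probability $1/r$. At the end of the block, the slots hold independent uniform selections. They affect no output until their target block.

The oldest groups supply the current copies. On heads, if $h'$ positions remain in the block, each remaining slot is chosen with probability $1/h'$, and otherwise the model draws from $u$. A chosen slot emits its copy and is removed. A blank slot emits a draw from $u$. This places the copies uniformly at random, so the output law is $Q_\delta$.

The total number of slots is at most
$$\sum_\tau(g+1)m_\tau\le\frac{h^2}{N\delta^2}\Big(\frac J2+O(\delta)\Big)\le(1-\sqrt\delta)\,k.$$
The first inequality is a Riemann-sum estimate, using
$$\int_0^\infty t\,(\kappa-e^t)_+\,dt=\frac12\int_1^\kappa\log^2\rho\,d\rho\qquad(\kappa>1).$$
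The second uses $k=JL^2/(2N)$ and the smallness of $\delta$.

The dynamics are symmetric within each group. The slots can therefore be stored as a multiset of size at most $k_0=\lfloor(1-\sqrt\delta)k\rfloor$, over an alphabet of size $CN$ for a constant $C$. We have
$$\log\binom{CN+k_0}{k_0}\le k_0\big(\ell+\log\ell+O(1)\big)\le(1-\sqrt\delta+o(1))M.$$
The state also holds the position in the block, the block index capped at $g_{\max}+1$, the coin, and the mark counts of the current block. These take $O(\log N)=o(M)$ nats. Hence $Q_\delta\in\mathcal H_M$ for large $N$.

**Form of the predictor.** Let $h_\tau$ be the number of examples with mark $a$ in the source block of type $\tau$. When $h_\tau>0$, let $\omega_\tau$ be the posterior probability that position $t$ is a copy of type $\tau$. Let $\omega_0$ be the remaining probability, on which the output has law $u$. We have $\omega_0>0$, because tails is always possible.

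The source of a copy at position $t$ is still uniform given the context. So (5) holds with
$$w_t(\tau)=\frac{N\omega_\tau}{\omega_0\,h_\tau\,\bar p(b)},\tag{17}$$
and with $w_t(\tau)=0$ if $h_\tau=0$ or if $t$ lies in the first $g_{\max}$ blocks. This proves (b).

**Likelihood of a block.** Consider the first $\xi h$ positions of a block after the first $g_{\max}$ blocks. For such a position $r$ with mark $b$, let $\gamma_\tau(r)$ count the occurrences of $(j_r,a)$ in the source block of $\tau=(g,a,b)$. If the mark at $r$ is not $b$, set $\gamma_\tau(r)=0$.

Given the earlier blocks, the likelihood ratio of these positions against $U$ is
$$\frac12\Big(1+\sum_{\mathbf q}\Omega(\mathbf q)\Big),$$
where $\mathbf q=(q_\tau)$ counts the copies already placed. Write $(n)_r$ for the falling factorial. If all $h_\tau>0$, counting placements gives
$$\Omega(\mathbf q)=\frac{((1-\xi)h)_{m-|\mathbf q|}}{(h)_m}\;\Gamma(\mathbf q)\prod_\tau(m_\tau)_{q_\tau}\Big(\frac N{h_\tau\bar p(b)}\Big)^{q_\tau}.\tag{18}$$
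Here $\Gamma(\mathbf q)$ is the coefficient of $\prod_\tau\zeta_\tau^{q_\tau}$ in $\prod_r\big(1+\sum_\tau\gamma_\tau(r)\zeta_\tau\big)$.

Let $C_\tau=\sum_r\gamma_\tau(r)$. Let $C'_\tau$ count the positions at which $\gamma_\tau=1$ and all other $\gamma_{\tau'}$ vanish. Comparing coefficients,
$$\prod_\tau\binom{C'_\tau}{q_\tau}\le\Gamma(\mathbf q)\le\prod_\tau\binom{C_\tau}{q_\tau}.\tag{19}$$

Under the prompt distribution, these counts have the following moments.

- The count $h_\tau$ has mean $h\bar p(a)$ and variance $O(h+h^2/N)$.
- The count $C_\tau$ is a sum of $\xi h^2$ pair indicators, each with mean $\mu(a,b)\kappa(a,b)/N$. Two distinct indicators have covariance $O(N^{-2})$ if they share a position, and $O(N^{-3})$ otherwise. Hence $\operatorname{Var}C_\tau=O(k)$.
- The difference $C_\tau-C_\tau'$ is at most twice the number of same-topic triples in $g_{\max}+1$ blocks. Its mean is $O(h^3/N^2)=o(k)$.

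Since $k\to\infty$, with probability $1-o(1)$ every type satisfies
$$h_\tau=(1+o(1))\,h\bar p(a),\qquad C_\tau,\ C'_\tau=(\xi\kappa(a,b)+o(1))\,c_\tau.\tag{20}$$
The probability bound is uniform in the block and in $\xi$. On this event, $N/(h_\tau\bar p(b))=(1+o(1))\,h/c_\tau$.

**Gain.** Take $\xi=1$ and $\mathbf q=(m_\tau)$. On the event (20), equations (18) and (19) give
$$\log\Omega\ge\sum_\tau\log\frac{(C_\tau')_{m_\tau}}{c_\tau^{m_\tau}}-o(k)=\sum_\tau c_\tau\int_{e^{\delta g}}^{\kappa(a,b)}\log\rho\,d\rho-o(k).$$
For $\kappa>1$,
$$\int_0^{\log\kappa}\!\int_{e^t}^\kappa\log\rho\,d\rho\,dt=\int_1^\kappa\log^2\rho\,d\rho.$$
So the sum over types equals $\frac{h^2}{N\delta}(J+O(\delta))$.

Every block, complete or not, has likelihood ratio at least $1/2$. Taking expectations and dividing by $h$, we obtain
$$G(Q_\delta)\ge(1-O(\sqrt\delta))\,JL/N$$
for large $N$. This proves (a).

**Limiting weights.** Now let $\xi\in[\epsilon,1-\epsilon]$. Since $m^2/h=o(k)$, the first factor in (18) is $e^{o(k)}(1-\xi)^{m-|\mathbf q|}h^{-|\mathbf q|}$. For each type, abbreviate $\lambda=\lambda_\tau$ and $\kappa=\kappa(a,b)$, and define
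$$F_\tau(\rho)=\lambda\log(1-\xi)+\int_0^\rho\log\frac{(\lambda-t)(\kappa\xi-t)}{t(1-\xi)}\,dt,\qquad 0\le\rho\le\min(\lambda,\kappa\xi).$$
Extend $F_\tau$ as a constant to the right of this interval. On the event (20), the bounds (19) and Stirling's formula give
$$\log\Omega(\mathbf q)\le\sum_\tau c_\tau F_\tau(q_\tau/c_\tau)+o(k)\tag{21}$$
uniformly in $\mathbf q$. They give the matching lower bound when every $q_\tau/c_\tau$ lies in a compact subset of the interior of its interval. Also, $\Omega(\mathbf q)=0$ unless every $q_\tau/c_\tau\le\min(\lambda,\kappa\xi)+o(1)$.

On its interval, $F_\tau'$ decreases strictly from $+\infty$ to $-\infty$. So $F_\tau$ has a unique maximizer $\rho_\tau$, which is interior. Direct integration gives
$$F_\tau(\rho_\tau)\ge F_\tau(\lambda\xi)=\xi\int_{e^{\delta g}}^\kappa\log\rho\,d\rho>0.$$
There are only $k^{O(1)}$ vectors $\mathbf q$. By (21) and its matching lower bound, the posterior therefore concentrates on heads and on $q_\tau=(\rho_\tau+o(1))c_\tau$. This is uniform in $\xi$ by continuity and compactness.

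Given heads and $\mathbf q$, the next position is a copy of type $\tau$ with probability $(m_\tau-q_\tau)/((1-\xi)h)$. In particular, $\omega_0\to1$. Equation (17) now gives
$$w_t(\tau)=w+o(1),\qquad w=\frac{\lambda-\rho_\tau}{1-\xi}.$$
The condition $F_\tau'(\rho_\tau)=0$ reads $w(\kappa\xi-\rho_\tau)=\rho_\tau$, so $\rho_\tau=\xi\kappa w/(1+w)$. Substituting this into $\lambda=(1-\xi)w+\rho_\tau$ yields (6).

The left side of (6) is strictly increasing in $w$. It is at most $\lambda$ at $w=\kappa e^{-\delta g}-1$, and at least $\lambda$ at $w=\lambda$. This gives (7) and completes (c). $\square$

### A.6 Proof of Theorem 3

Let $V$ take at most $e^M$ values, and let $z=(j,a)\sim P_\theta$ be independent of $V$ given $\theta$. The topic is uniform and independent of $(V,\theta)$. For any prediction $q(\cdot\mid V)$,
$$\mathbb E\log\frac{q(z\mid V)}{u(z)}\le I(V;z)\le\frac1N\sum_{j=1}^NI(V;p_j)\le\frac{I(V;\theta)}N\le\frac MN.\tag{22}$$
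The second inequality is data processing within each topic. The third uses the independence of the $p_j$. Applying (22) to the memory state at each time proves (b).

For (a), let $q_v$ be the mixture components. Then
$$\frac1n\log\frac{Q(z_{1:n})}{U(z_{1:n})}\le\max_v\frac1n\sum_{t\le n}\log\frac{q_v(z_t)}{u(z_t)}\le\log\frac1{\min u}.$$
The law of large numbers and the reverse Fatou lemma give
$$G(Q)\le\mathbb E\max_v\mathbb E\Big[\log\frac{q_v(z)}{u(z)}\,\Big|\,\theta\Big].$$
Apply (22) with $V$ equal to the smallest maximizing index. $\square$
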